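# Event-Triggered Resets Adapt to Every Unknown Sequence of Rates of Change in Time-Varying Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-varying Bayesian optimization (TVBO) when the rate of change is unknown and may differ at every time step. The existing guarantee for event-triggered resets assumes a constant rate in a known interval, and it makes no use of the trigger. We give an event-triggered algorithm that needs no information about the rates, the horizon, or the kernel. For smooth Gaussian process priors on a cube and for every sequence of rates, its expected regret is within a constant factor of that of the best algorithm that knows the whole sequence. No logarithmic factor is lost. We also determine this optimal regret, up to constants, as a minimum over partitions of the horizon. The result covers gradual drift, abrupt changes, and arbitrary mixtures of the two.

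## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function from noisy evaluations under a Gaussian process (GP) prior. Its performance is measured by regret, the accumulated gap between the optimal value and the values at the queries. For a static objective, the average regret can be driven to zero (Srinivas et al., 2010).

When the objective moves, an algorithm must also decide how long to trust its data. Bogunovic et al. (2016) modeled the motion by a Markov chain with a rate of change $\varepsilon$ and gave algorithms that take $\varepsilon$ as an input. Brunzema et al. (2025) proposed to discard the data whenever an event trigger detects a change. Their Theorem 1 bounds the regret of GP-UCB under any reset rule whose blocks have lengths in a prescribed range $[\underline N,\bar N]$. Up to logarithmic factors, the bound is

$$
T\sqrt{\gamma_{\bar N}/\underline N}+T\sqrt{\bar N^3\varepsilon}+T\bar N^3\varepsilon , \tag{1}
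$$

where $\gamma_{\bar N}$ is the maximum information gain. Choosing the range requires upper and lower bounds on $\varepsilon$. Without a range, (1) is vacuous, although the unrestricted trigger was the best variant in their experiments. They ask for an analysis that accounts for the trigger and controls the number and the lengths of the blocks together.

We provide such an analysis for a new algorithm, ET-ELIM. It needs no range, and the rate need not be constant. Our contributions are:

*(i)* an event trigger with bounds on both false resets and missed changes;

*(ii)* a regret bound that competes with the best partition of the horizon, for every unknown sequence of rates;

*(iii)* a matching lower bound for each individual sequence, valid even for algorithms that know it.

## 2 Problem Setting

Let $\mathbb X=[0,1]^d$. At each time step $t=1,2,\dots$, a possibly randomized algorithm uses its past observations to choose one query $x_t\in\mathbb X$ for the objective $f_t$.

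**Assumption 1.** The algorithm observes $y_t=f_t(x_t)+w_t$. The $w_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the objectives, and $\sigma>0$ is known.

**Assumption 2.** Let $g,g_1,g_2,\dots$ be independent samples of $\mathcal{GP}(0,k)$, and let $\varepsilon_2,\varepsilon_3,\ldots\in[0,1]$ be any deterministic sequence. Then $f_1=g_1$ and

$$
f_t=\sqrt{1-\varepsilon_t}\,f_{t-1}+\sqrt{\varepsilon_t}\,g_t\qquad(t\ge2).
$$

Every $f_t$ has the law of $g$. A constant sequence gives the model of Bogunovic et al. (2016). A step with $\varepsilon_t=1$ replaces the objective by an independent one.

**Assumption 3.** The kernel $k$ is stationary and strictly positive definite, with $k(x,x)=1$. Almost surely $g\in C^2(\mathbb X)$, and $\Sigma=\operatorname{Cov}(\nabla g(x))$ is nonsingular.

This holds for the squared exponential (SE) kernel and for Matérn kernels with $\nu>2$, the two families in Corollary 1 of Brunzema et al. (2025).

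**Definition 1.** For $F\in C^2(\mathbb X)$, let $\Delta_F(x)=\max F-F(x)$. The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=\Delta_{f_t}(x_t)$.

**Definition 2.** Put $V(s,t)=\sum_{u=s+1}^t\varepsilon_u$. For an interval $J$ of time steps, put $V(J)=V(\min J,\max J)$. The *partition cost* of the sequence is

$$
\Phi_T=\min_{\mathcal P}\sum_{J\in\mathcal P}\Big(\sqrt{|J|}+|J|\,V(J)\Big),
$$

where $\mathcal P$ ranges over the partitions of $[T]=\{1,\dots,T\}$ into intervals.

**Notation.** The positive constants $c,C$ depend only on $d,k,\sigma$ and may change between occurrences. We write $x_F$ for the lexicographically first maximizer of $F$, and

$$
\|F\|=\max_{x\in\mathbb X}\max\{|F(x)|,\ |\nabla F(x)|,\ \|\nabla^2F(x)\|_{\rm op}\}.
$$

By Fernique's theorem, all moments of $\|g\|$ are finite. The $\sigma$-field $\mathcal F_s$ is generated by the samples $g_u$, the noise, and the algorithm's random choices up to step $s$. A *dyadic interval* has the form $\{i2^j+1,\dots,(i+1)2^j\}$ with integers $i,j\ge0$.

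**Problem Statement.** We seek one algorithm, given no information about $(\varepsilon_t)$, whose expected regret on every sequence is comparable to that of the best algorithm designed for that sequence.

## 3 Related Work and Background

**Bayesian Optimization.** Elimination on successively finer grids, exploiting quadratic behavior at the maximum, appears in de Freitas et al. (2012) and Scarlett (2018). Scarlett also proved an $\Omega(\sqrt T)$ lower bound in one dimension. We use his observation that small regret limits the information gained about the maximizer. Iwazaki (2025) proved high-probability bounds of order $\tilde O(\sqrt T)$ for GP-UCB with sufficiently smooth kernels.

Zheng (2026) obtained expected regret $O(\sqrt T\log\log T)$ for the SE kernel. A key step there is that the expected number of near-optimal grid cells is bounded, and our Lemma 1 uses a count of this kind. Zheng also reports a result of Ota on the diameter of the near-optimal set, which is close in spirit to our inequality (13). We prove (13) by perturbing the process with an independent copy, a standard device in the study of Gaussian maxima (Chatterjee, 2014).

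**Time-Varying Bayesian Optimization.** The best bounds we know of for a constant rate are due to Mandl and Kekkonen (2026). For the SE kernel and long horizons, the results compare as follows.

| Reference | Knowledge of the rate | Regret per step |
|---|---|---|
| Bogunovic et al. (2016) | exact | $\tilde O(\varepsilon^{1/6})$, lower bound $\Omega(\varepsilon)$ |
| Brunzema et al. (2025) | up to a constant factor | $\tilde O(\varepsilon^{1/8})$ |
| Mandl and Kekkonen (2026) | exact | $\tilde O(\varepsilon^{1/4})$ |
| Theorem 1, for a constant rate | none | $\Theta(\varepsilon^{1/3})$ |

For Matérn kernels, Mandl and Kekkonen obtain the exponent $2\nu/(8\nu+3d)$. Imamura et al. (2020) allow non-constant evaluation times. The drift per query then varies, but their algorithm can compute it from the elapsed time.

**Event-Triggered Learning.** Relearning a model only after a detected mismatch is the principle of event-triggered learning (Solowjow and Trimpe, 2020). Brunzema et al. (2025) brought it to TVBO, and we keep their framework of a test function and a threshold. Their test uses only the latest observation. Ours reserves some queries for change detection, as in Cao et al. (2019), and uses scale-dependent thresholds, as in Dümbgen and Spokoiny (2001).

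**Dynamic and Non-Stationary Multi-Armed Bandits.** Slivkins and Upfal (2008) study finitely many arms with Brownian rewards. Adaptation to unknown adversarial changes is possible up to logarithmic factors for finitely many arms (Auer et al., 2019; Wei and Luo, 2021; Suk and Kpotufe, 2022). There are also adaptive algorithms for kernel bandits (Hong et al., 2023), concave objectives (Wang, 2022), and Lipschitz bandits (Nguyen et al., 2025). These address worst-case classes. For example, a bound of order $B^{1/3}T^{2/3}$ in the total variation $B$ gives only $T\varepsilon^{1/6}$ here, because $B$ is of order $T\sqrt\varepsilon$.

## 4 Regret Bounds for TVBO with Unknown Rates of Change

We state the guarantee first and define ET-ELIM in Section 5. The only inputs of the algorithm are $d$ and $\sigma$.

**Theorem 1.** *Let Assumptions 1–3 hold. There are constants $c,C>0$, depending only on $d,k,\sigma$, such that the following hold for every $T\ge1$ and every sequence of rates.*

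*(a) ET-ELIM satisfies $\mathbb ER_T\le C\,\Phi_T$.*

*(b) Every algorithm, even one that knows $k$, $T$ and all the rates, satisfies $\mathbb ER_T\ge c\,\Phi_T$.*

**Sketch of proof.** The algorithm works in blocks planned on dyadic intervals. A block of planned length $n$ has expected regret $O(\sqrt n)$ whatever the rates are, because the trigger ends it before the drift becomes expensive. On an interval with little drift, false resets create shorter blocks whose total cost is a convergent geometric series. Counting the remaining dyadic intervals gives (a). For (b), we find many intervals $J$ that are preceded by drift of order $|J|^{-1/2}$. Each forces regret of order $\sqrt{|J|}$. Appendix A contains the complete argument.

**Corollary 1.** *Under Assumptions 1–3, the expected regret of ET-ELIM is:*

1. *$O\big(\sqrt T+T^{2/3}V(1,T)^{1/3}\big)$ for every sequence;*
2. *$\Theta\big(\sqrt T+T\varepsilon^{1/3}\big)$ if $\varepsilon_t\equiv\varepsilon$;*
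3. *$\Theta\big(\sum_i\sqrt{T_i}\big)$ if all $\varepsilon_t\in\{0,1\}$ and the static segments have lengths $T_i$;*
4. *$\Theta\big(T^{\max\{1/2,\,1-\alpha/3\}}\big)$ if $\varepsilon_t=t^{-\alpha}$ with $\alpha\ge0$.*

*In cases 2–4, no algorithm has regret of smaller order.*

Three comparisons with (1) follow.

*(i)* For a constant rate, $\Phi_T\le 2T/\sqrt N+TN\varepsilon$ for all $N\le T$ simultaneously. The information gain and the logarithms disappear, and the drift term becomes $TN\varepsilon$.

*(ii)* The price of not knowing the rate was polynomial in the looseness of the prior bounds on $\varepsilon$. It is now a constant, even when the rate changes at every step.

*(iii)* The hypotheses differ in other respects. Bound (1) holds with high probability, on any compact convex domain, under tail bounds on $g$ and its first derivatives. Theorem 1 concerns the expectation, the cube, and $C^2$ sample paths. Markov's inequality gives $R_T\le C\Phi_T/\delta$ with probability at least $1-\delta$.

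## 5 An Event Trigger for Optimal Resets in TVBO

ET-ELIM consists of a search routine, a trigger, and a rule for starting blocks. The lemmas of this section are proved in Appendix B.

### 5.1 Search between resets

Let $h_\ell=2^{-\ell}$ and $G_\ell=h_\ell\mathbb Z^d\cap\mathbb X$. Let $\mathrm{rd}_\ell(x)\subset G_\ell$ be the set of points obtained by rounding each coordinate of $x$ up or down to a multiple of $h_\ell$. Coordinates that are already multiples of $h_\ell$ stay fixed.

**Algorithm 1: Search($N$), for $N$ a power of two.** Put

$$
L=\lfloor\tfrac14\log_2N\rfloor,\qquad \Lambda_\ell=2^{(L-\ell)/(d+1)},\qquad \eta_\ell=\Lambda_\ell h_\ell^2,\qquad U_0=\mathbb X .
$$

For the levels $\ell=0,1,2,\dots$:

1. Make $16^\ell$ passes through $A_\ell=G_\ell\cap U_\ell$, each in an independent uniformly random order. Let $\hat F_\ell(x)$ be the average observation at $x$ during this level.
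2. Set $S_\ell=\{x\in A_\ell:\hat F_\ell(x)\ge\max_{A_\ell}\hat F_\ell-\eta_\ell\}$.
3. Set $U_{\ell+1}=\{x\in U_\ell:\mathrm{rd}_\ell(x)\subset S_\ell\}$.

The sets $A_\ell$ are never empty, since $S_\ell\subset A_{\ell+1}$. Requiring less confidence at the later levels follows Auer and Ortner (2010).

We measure the sensitivity of a function $F$ to drift by

$$
W_F(r)=\max_{x\in\mathbb X}\{r|x-x_F|-\Delta_F(x)\},\qquad \omega_F(D)=W_F(2D)+\|F\|D^2 .
$$

Both quantities are nonnegative and nondecreasing.

**Lemma 1.** *For each power of two $N$ there is a functional $Z_N\ge0$ with $\mathbb EZ_N(g)\le C$ and the following property. Fix $F,F_1,\dots,F_{N'}\in C^2(\mathbb X)$ with $N'\le N$. Answer the $u$-th query $x_u$ of Search($N$) by $F_u(x_u)$ plus noise as in Assumption 1. Then there are random variables $\xi_u\ge0$ with $\sum_u\mathbb E\xi_u\le\sqrt N\,Z_N(F)$ such that*

$$
\Delta_{F'}(x_u)\le\xi_u+C\,\omega_F(D)
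$$

*whenever $F',F_1,\dots,F_u$ are all within distance $D$ of $F$.*

The objective moves by about $\sqrt{V(s,t)}$ between steps $s$ and $t$. The next lemma shows that the expected cost of this motion is only of order $V(s,t)$.

**Lemma 2.** *Let $V=V(s,t)\le\frac12$ and $D_{s,t}=\max_{s\le u\le t}\|f_u-f_s\|$.*

*(a) We have $D_{s,t}\le V\|f_s\|+X$, where $X\ge0$ is a function of $g_{s+1},\dots,g_t$ and $\mathbb EX^i\le CV^{i/2}$ for $1\le i\le6$.*

*(b) If an event $A$ satisfies $\mathbb P(A\mid\mathcal F_s)\le\pi$ almost surely for a number $\pi$, then $\mathbb E[\omega_{f_s}(D_{s,t})\mathbf 1_A]\le CV\sqrt\pi$.*

### 5.2 Blocks and the trigger

The trigger watches 17 *monitors*. Sixteen are arbitrary distinct points of $\mathbb X$, fixed in advance and called *sentinels*. A change is unlikely to be invisible at all of them, but they are expensive to query. The last monitor, the *anchor*, is nearly optimal and can be queried more often. Its faster response is what avoids logarithmic factors.

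A *block* is planned on a dyadic interval of length $n$. If $n<2^{12}$, it queries a fixed point throughout and never resets. Otherwise, let $m=2^{\lfloor(\log_2n)/4\rfloor}$, so that $m\ge8$ and $m^4\le n\le8m^4$. The block begins with three preparation stages:

1. Query each sentinel $m^2$ times.
2. Run Search($m^2$) for $m^2$ steps. Choose one of these queries uniformly at random as the anchor.
3. Query the anchor $m^2$ times.

The *reference value* of a monitor is its average observation in stage 1 or 3. Let $s_1$ and $s_2$ be the last steps of stages 1 and 3, respectively.

The rest of the interval is divided into fewer than $8m^2$ *frames* of $m^2$ steps each. A frame queries each sentinel once and then the anchor $m$ times. Its remaining steps go to a single run of Search($n$), which continues from frame to frame. For each power of two $q\le m^2$ and each $i\ge0$, the frames $iq+1,\dots,(i+1)q$ form a *window*.

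**Definition 3 (Event trigger).** At the end of a window of $q$ frames, each monitor is tested. Let $e_1,\dots,e_p$ be its monitoring observations in the window, minus its reference value. Thus $p=q$ for a sentinel and $p=qm$ for the anchor. The test function and the threshold are

$$
\psi(e)=\max\Big\{\Big|\frac1p\sum_ie_i\Big|,\ \Big(\frac1p\sum_ie_i^2\Big)^{1/2}-\sigma\Big\},\qquad
\kappa_{q,p}=\frac{1+5\sigma}{m}+5\sigma\sqrt{\frac{1+\ln(m^2/q)}{p}} .
$$

The test *fires* if $\psi(e)>\kappa_{q,p}$. The block then ends with a *reset*.

The second term in $\psi$ detects changes that are fast enough to average out within a window. In the analysis, we let a block continue fictitiously after a reset, so that all its queries and tests are defined.

**Lemma 3.** *Fix the objectives, and suppose that $\|f_t-f_{t'}\|\le n^{-1/4}$ for all $t,t'$ in the planned interval. Then the block resets with probability at most $\frac14$.*

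**Lemma 4.** *Let $s\in\{s_1,s_2\}$ and $v\in(0,1]$. Consider a window of $q$ frames whose steps $t$ all satisfy $V(s,t)\ge v$. Given $\mathcal F_s$, the probability that no sentinel test on this window fires is at most $C(\kappa_{q,q}/\sqrt v)^8$. If $s=s_2$, the probability that its anchor test does not fire is at most $C(\kappa_{q,qm}/\sqrt v)^{1/2}$.*

### 5.3 The algorithm

**Algorithm 2: ET-ELIM.**

1. Make an arbitrary query at step 1 and set $s=1$.
2. Let $n$ be the largest power of two that divides $s$.
3. Discard all data. Run a block planned on $\{s+1,\dots,s+n\}$ until it resets or reaches its planned end.
4. Set $s$ to the last step played and return to line 2.

Every planned interval is dyadic. For bookkeeping, we regard step 1 as a block planned on all of $\mathbb N$ that resets immediately.

## 6 Conclusion and Future Work

In smooth TVBO, knowing the rates of change is worth at most a constant factor in expected regret. Event-triggered resets attain this for every sequence of rates, without any prescribed range of block lengths.

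The constants in our analysis are large, and we make no claim about empirical performance. The result also does not analyze the single-observation trigger of Brunzema et al. (2025). Natural next steps are general convex domains, rougher kernels, an unknown noise level, and high-probability bounds of the same order.

## Appendix A: Proof of Theorem 1 and Corollary 1

### A.1 Proof of Theorem 1(a)

Each block uses fresh noise and fresh random choices. Given the objectives, its behavior is therefore independent of the event that ET-ELIM starts it. We first study a block in isolation.

**Lemma 5.** *For every sequence of rates, a block run on a fixed dyadic interval of length $n$ has expected regret at most $C\sqrt n$ up to the step at which it ends.*

**Proof.** We always have $r_t\le2\|f_t\|$. This settles the case $n<2^{12}$. For longer blocks it settles the preparation and sentinel steps, of which there are at most $Cm^2$.

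*Search and anchor steps.* Let $H_i$ be the event that frame $i$ is played. For $s\in\{s_1,s_2\}$, put

$$
v_i(s)=\min\{1,\ V(s,\text{last step of frame }i)\},
$$

and let $\pi_i(s)$ be the essential supremum of $\mathbb P(H_i\mid\mathcal F_s)$.

Apply Lemma 1, conditionally on the objectives, to Search($n$) with $F=f_{s_2}$. At each search step $t$ it gives $r_t\le\xi_t+C\omega_{f_{s_2}}(D_{s_2,t})$, with $\sum_t\mathbb E\xi_t\le C\sqrt n$. If $t$ lies in frame $i$, then

$$
\mathbb E[r_t\mathbf 1_{H_i}]\le\mathbb E\xi_t+Cv_i(s_2)\sqrt{\pi_i(s_2)} .
$$

For $V(s_2,t)\le\frac12$, this follows from Lemma 2(b). Otherwise it follows from $r_t\le2\|f_t\|$ and the Cauchy–Schwarz inequality.

Next apply Lemma 1 to Search($m^2$) with $F=f_{s_1}$. Let $\hat\xi$ be the variable $\xi_u$ of the query chosen as the anchor. The choice is uniform, so $\mathbb E\hat\xi\le C/m$. For an anchor step $t$ in frame $i$, the same argument gives

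$$
\mathbb E[r_t\mathbf 1_{H_i}]\le C/m+Cv_i(s_1)\sqrt{\pi_i(s_1)} .
$$

There are at most $8m^3$ anchor steps. Writing $Q(s)=\sum_iv_i(s)\sqrt{\pi_i(s)}$, the expected regret of the block is thus at most

$$
C\big(m^2+m^2Q(s_2)+m\,Q(s_1)\big). \tag{2}
$$

*Bounding $Q(s)$.* Frames with $v_i(s)<m^{-2}$ contribute at most 8. Group the others into classes $B\in\{1,2,4,\dots,m\}$ according to

$$
B^2/m^2\le v_i(s)<4B^2/m^2 .
$$

Each class consists of consecutive frames. Call its first frame $i_B$. The first two frames of all classes together contribute at most $\sum_B8B^2/m^2\le C$.

For a frame $i=i_B+j$ of class $B$ with $j\ge2$, let $q$ be the largest power of two with $q\le\min\{j/2,m^2\}$. Within a class, each $q$ occurs for at most $8q$ frames. There are $j-1\ge2q-1$ frames strictly between $i_B$ and $i$, so they contain a window of $q$ frames. On $H_i$, no test on that window fires. Lemma 4 applies to it with $v=B^2/m^2$.

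Put $\theta=m/\sqrt q\in\{1,\sqrt2,2,\dots,m\}$. Since $1+2\ln\theta\le C\theta^{0.02}$ and $\theta\le m$,

$$
m\kappa_{q,q}\le C\theta^{1.01},\qquad m\kappa_{q,qm}\le C\theta^{0.51}.
$$

Hence $\pi_i(s)\le C(\theta^{1.01}/B)^8$ for both choices of $s$, and also $\pi_i(s_2)\le C(\theta^{0.51}/B)^{1/2}$. The minimum of several bounds is at most any weighted geometric mean of them. Give weight $19/40$ to the sentinel bound, weight $1/2$ to the anchor bound when it is available, and the remaining weight to the trivial bound 1. This yields

$$
\pi_i(s_2)\le C\theta^{3.97}B^{-4.05},\qquad \pi_i(s_1)\le C\theta^{3.84}B^{-3.8}.
$$

The values $v_i(s)$ with a given pair $(B,q)$ sum to at most $32(B/\theta)^2$. Therefore

$$
Q(s_2)\le C+C\sum_{B,\theta}\theta^{-0.015}B^{-0.025}\le C,\qquad
Q(s_1)\le C+C\sum_{B,\theta}\theta^{-0.08}B^{0.1}\le Cm^{0.1}.
$$

Substituting into (2) and using $m^2\le\sqrt n$ completes the proof. $\square$

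Call an interval $J$ *stable* if $V(J)\le\frac12|J|^{-1/2}$.

**Lemma 6.** *Let $J$ be a stable dyadic interval of length $n$. The blocks of ET-ELIM whose planned intervals lie in $J$ have total expected regret at most $C\sqrt n$.*

**Proof.** Write $n=2^{j_0}$, $F=f_{\min J}$, $M=\|F\|$ and $D=D_{\min J,\max J}$. By Lemma 2(a), $D\le V(J)M+X$ with $X$ independent of $F$. On the event $M>n^{1/4}$, the regret in $J$ is at most $2n(M+D)\le2M^4(2M+X)$. This has bounded expectation, so it remains to treat the event $M\le n^{1/4}$.

*Number of blocks.* Condition on all objectives. Let $\nu_j$ be the expected number of started blocks whose planned interval lies in $J$ and has length $2^j$. Clearly $\nu_{j_0}\le1$.

Suppose a block is planned on $I=\{s+1,\dots,s+2^j\}\subsetneq J$. Then $s$ is an odd multiple of $2^j$, and $P=\{s-2^j+1,\dots,s+2^j\}\subset J$ is dyadic. The block running at step $\min P$ has a planned interval containing $P$, for one of two reasons:

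- If it starts at $\min P$, it is the initial block or has planned length at least $2^{j+1}$.
- If it starts earlier, its planned dyadic interval meets $P$ without being contained in $P$.

Because $I$ was started, this longer block reset during the first half of $P$. The time of that reset and the number $j$ determine $I$. Hence, for $j<j_0$, $\nu_j$ is at most the expected number of resets in $J$ by blocks of planned length greater than $2^j$. These resets are of three kinds.

- At most one comes from a block whose planned interval strictly contains $J$. Indeed, every block after such a reset starts later than $\min J$.
- Some come from blocks inside $J$ of length $n'$ with $2D>n'^{-1/4}$. There are at most $2n(2D)^4$ such dyadic intervals.
- Every other started block inside $J$ resets with probability at most $\frac14$, by Lemma 3.

With $\beta=1+32nD^4$, we obtain $\nu_j\le\beta+\frac14\sum_{j<i\le j_0}\nu_i$. Downward induction gives

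$$
\nu_j\le\beta\,(5/4)^{j_0-j}. \tag{3}
$$

*Cost of the blocks.* Apply Lemma 1 to both searches of every block inside $J$, always with the same function $F$. The regret of each step is at most $C\omega_F(D)$ plus a charge. The charge is $\xi_t$ for a search step in a frame, $\hat\xi$ for an anchor step in a frame, and $2(M+D)$ otherwise. Given the objectives, the charges of a started block of length $2^j$ have expected sum at most $C2^{j/2}Y_j$, where

$$
Y_j=2M+X+Z_{2^j}(F)+Z_{4^{\lfloor j/4\rfloor}}(F).
$$

At most $n$ steps are played in $J$. By Lemma 2(b), the terms $C\omega_F(D)$ therefore contribute at most $CnV(J)\le C\sqrt n$ in expectation.

On the event $M\le n^{1/4}$ we have $nV(J)^4M^4\le1$, and so $\beta\le C(1+nX^4)$. Since $X$ and $F$ are independent, Lemmas 1 and 2(a) give $\mathbb E[(1+nX^4)Y_j]\le C$. By (3), the charges contribute at most

$$
C\sum_{j\le j_0}(5/4)^{j_0-j}\,2^{j/2}\le C\sqrt n,
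$$

because $5/4<\sqrt2$. $\square$

**Completing the proof of (a).** The rates after step $T$ do not affect $R_T$ and may be chosen arbitrarily. Let $\mathcal B$ be the family of dyadic intervals of length at most $2T$ that meet $[T]$ and are either unstable or not contained in $[T]$.

Step 1 costs at most $C$. Every other block started by step $T$ has planned length less than $T$. If its planned interval is not in $\mathcal B$, that interval lies in a maximal stable dyadic subinterval of $[T]$. The dyadic parent of such a maximal interval belongs to $\mathcal B$, and each parent has two children. Lemmas 5 and 6 give

$$
\mathbb ER_T\le C+C\sum_{I\in\mathcal B}\sqrt{|I|}. \tag{4}
$$

For each length, at most one member of $\mathcal B$ is not contained in $[T]$. These members contribute at most $C\sqrt T$, and $\sqrt T\le\Phi_T$. For the others, fix a partition $\mathcal P$ attaining $\Phi_T$.

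An interval $J\in\mathcal P$ contains at most $2\sqrt n\,V(J)$ unstable dyadic intervals of length $n$. Summing over the powers of two $n\le|J|$, they contribute at most $4|J|V(J)$.

If $I\subset[T]$ lies in no single member of $\mathcal P$, write $\sqrt{|I|}=\sum_{J\in\mathcal P}|I\cap J|/\sqrt{|I|}$. For each $J$ and each length $n$, at most two such $I$ meet $J$. The total assigned to $J$ is at most

$$
2\sum_{n=1,2,4,\dots}\frac{\min\{n,|J|\}}{\sqrt n}\le C\sqrt{|J|}.
$$

Thus the right side of (4) is at most $C\Phi_T$. $\square$

### A.2 Proof of Theorem 1(b)

Set $\varepsilon_1=1$ and let $f_0$ be an independent copy of $g$. The recursion in Assumption 2 then also holds at $t=1$.

**Lemma 7.** *There are constants $M_0,c_1>0$ such that, with positive probability,*

$$
\|g\|\le M_0,\qquad x_g\in[\tfrac14,\tfrac34]^d,\qquad \Delta_g(x)\ge c_1|x-x_g|^2\ \text{ for all }x\in\mathbb X. \tag{5}
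$$

**Proof.** Let $z$ be the center of $\mathbb X$. The function $k_z=k(\cdot,z)$ has its unique maximum at $z$, with Hessian $-\Sigma$. Hence there are $\alpha>0$ and an open ball around $z$ of radius at most $\frac14$ such that every $F$ close enough to $k_z$ in norm has two properties: $\nabla^2F\preceq-\alpha I$ on the ball, and $F\le F(z)-\alpha$ outside it. Such an $F$ is maximized in the ball and satisfies $\Delta_F(x)\ge\frac{\alpha}{2d}|x-x_F|^2$.

Write $g=g(z)k_z+g^\perp$, where $g^\perp$ is independent of $g(z)$. Choose $K$ with $\mathbb P(\|g^\perp\|\le K)>0$. For large $K'$, the event $\{\|g^\perp\|\le K,\ K'\le g(z)\le K'+1\}$ has positive probability, and on it $g/g(z)$ is such an $F$. $\square$

**Lemma 8.** *There is a constant $c_0\in(0,\frac18]$ with the following property. Let $J=\{a,\dots,b\}$, $n=|J|$ and $v=c_0(2n)^{-1/2}$. Suppose that $V(J)\le2v$, and that $\sum_{t=a'}^a\varepsilon_t\ge v$ for some $a'$ with $\max\{1,a-2n\}\le a'\le a$. Then every algorithm satisfies $\sum_{t=a'}^b\mathbb Er_t\ge c\sqrt n$.*

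**Proof.** *Isolating a drift of size $v$.* Increase $a'$ as far as the hypothesis allows, so that $V(a',a)<v$. Put $\tilde\varepsilon_{a'}=v-V(a',a)\in(0,\varepsilon_{a'}]$. We may represent

$$
\sqrt{\varepsilon_{a'}}\,g_{a'}=\sqrt{\varepsilon_{a'}-\tilde\varepsilon_{a'}}\,g'+\sqrt{\tilde\varepsilon_{a'}}\,\tilde g_{a'}
$$

with independent copies $g',\tilde g_{a'}$ of $g$. For $t>a'$, put $\tilde\varepsilon_t=\varepsilon_t$ and $\tilde g_t=g_t$. The function

$$
F=\frac{\sqrt{1-\varepsilon_{a'}}\,f_{a'-1}+\sqrt{\varepsilon_{a'}-\tilde\varepsilon_{a'}}\,g'}{\sqrt{1-\tilde\varepsilon_{a'}}}
$$

has the law of $g$. The objectives $f_{a'},\dots,f_b$ follow the recursion started at $F$, with rates $\tilde\varepsilon_t$ and innovations $\mathbf g=(\tilde g_t)_{t=a'}^b$. These rates sum to $v$ up to step $a$, and to at most $3v\le\frac12$ in total.

Condition on $F$ and on the history before $a'$, which are independent of $\mathbf g$. By Lemma 7, it suffices to treat $F$ satisfying (5). Write $z=x_F$. Lemma 2(a) and Markov's inequality give a constant $C_1$ such that the event

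$$
\mathcal G=\Big\{\max_{a'\le t\le b}\|f_t-F\|\le C_1\sqrt v\Big\}
$$

has probability at least $\frac12$. On $\mathcal G$,

$$
\Delta_{f_t}(x)\ge c_1|x-z|^2-C_1\sqrt v\,|x-z|\ge\tfrac{c_1}2|x-z|^2-C_2v . \tag{6}
$$

The constants $C_1$ and $C_2$ do not depend on $c_0$.

*A second sequence of objectives.* With $z$ fixed, let $\varphi(x)=\mathbb E[g(x)\,\partial_1g(z)]$. Then $\varphi(z)=0$, $\partial_1\varphi(z)=\Sigma_{11}>0$ and $\|\varphi\|\le\mathbb E\|g\|^2$.

Define $\mathbf g'$ by adding $\sqrt{\tilde\varepsilon_t/v}\,\varphi$ to $\tilde g_t$ for $a'\le t\le a$. The resulting objectives are $f'_t=f_t+\lambda_t\varphi$. Every product of the factors $\sqrt{1-\tilde\varepsilon_t}$ lies in $[\frac12,1]$. Hence $0\le\lambda_t\le\sqrt v$ always, and $\lambda_t\ge\sqrt v/2$ for $t\in J$.

We claim that, on $\mathcal G$,

$$
\Delta_{f_t}(x)+\Delta_{f'_t}(x)\ge c_2v\qquad(t\in J,\ x\in\mathbb X). \tag{7}
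$$

Choose a constant $r\le\frac18$ such that $\partial_1\varphi\ge\Sigma_{11}/2$ within distance $r$ of $z$. If $|x-z|>r$, then (6) gives $\Delta_{f_t}(x)\ge v$ once $c_0$ is small enough.

If $|x-z|\le r$, one of the functions $f\in\{f_t,f'_t\}$ has $|\partial_1f(x)|\ge\Sigma_{11}\sqrt v/8$. Both functions have norm at most a constant $M_1$. An ascending step of length $|\partial_1f(x)|/(8M_1)\le\frac18$ in the first coordinate stays in $\mathbb X$. By Taylor's formula, it increases $f$ by at least $|\partial_1f(x)|^2/(16M_1)$. This proves (7).

*Testing the two sequences.* Let $R(\mathbf g)$ be the expected regret on $\{a',\dots,b\}$ for fixed innovations $\mathbf g$. Fix $\mathbf g\in\mathcal G$. Let $P$ and $P'$ be the laws of the queries and observations on these steps under $\mathbf g$ and $\mathbf g'$. There are at most $3n$ steps, and $|\varphi(x)|\le C|x-z|$. The chain rule for relative entropy and (6) give

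$$
\mathrm{KL}(P,P')=\frac1{2\sigma^2}\sum_{t=a'}^b\lambda_t^2\,\mathbb E_P\,\varphi(x_t)^2\le Cv\,\big(R(\mathbf g)+nv\big).
$$

If $R(\mathbf g)\le\sqrt n$, this is at most $C$.

The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to $A=\{\Delta_{f_t}(x_t)\ge c_2v/2\}$ for each $t\in J$, and use (7). When $R(\mathbf g)\le\sqrt n$, this gives $R(\mathbf g)+R(\mathbf g')\ge cnv$. So in all cases

$$
R(\mathbf g)+R(\mathbf g')\ge2c_3\sqrt n\qquad(\mathbf g\in\mathcal G) \tag{8}
$$

for a constant $c_3>0$.

*Averaging.* Each $\tilde g_t$ is the sum of $\partial_1\tilde g_t(z)\,\varphi/\Sigma_{11}$ and an independent remainder. Passing to $\mathbf g'$ only shifts the independent $\mathcal N(0,\Sigma_{11})$ variables $\partial_1\tilde g_t(z)$, by $\Sigma_{11}\sqrt{\tilde\varepsilon_t/v}$ for $a'\le t\le a$. The density of the law of $\mathbf g'$ with respect to that of $\mathbf g$ therefore has second moment $e^{\Sigma_{11}}$.

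Let $\pi=\mathbb P(R(\mathbf g)\ge c_3\sqrt n)$. By (8) and the Cauchy–Schwarz inequality,

$$
\tfrac12\le\pi+\sqrt{\pi e^{\Sigma_{11}}} .
$$

Hence $\pi\ge c$, and $\mathbb ER(\mathbf g)\ge c\sqrt n$. $\square$

**Completing the proof of (b).** Partition $[T]$ from right to left. At each stage, take the longest interval $J\subset[T]$ that ends at the last uncovered step and satisfies $V(J)\le c_0|J|^{-1/2}$. Number the intervals $J_1,J_2,\dots$ from left to right, and put $n_i=|J_i|$. Then $\Phi_T\le2\sum_i\sqrt{n_i}$. By maximality, or by $\varepsilon_1=1$ when $i=1$,

$$
\sum_{t\in J_i}\varepsilon_t>c_0(n_i+1)^{-1/2}.
$$

Call $i$ *good* if $i=1$ or $n_{i-1}<2n_i$. Lemma 8 applies to every good $J_i$, with $a'=1$ if $i=1$ and $a'=\min J_{i-1}$ otherwise. Each time step is used in at most two of these applications. Thus $\mathbb ER_T\ge c\sum_{i\text{ good}}\sqrt{n_i}$.

If $i$ is not good, then $n_i\le n_{i-1}/2$. Summing geometric series gives

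$$
\sum_i\sqrt{n_i}\le(1-2^{-1/2})^{-1}\sum_{i\text{ good}}\sqrt{n_i}.
$$

Hence $\mathbb ER_T\ge c\,\Phi_T$. $\square$

### A.3 Proof of Corollary 1

By Theorem 1, it suffices to estimate $\Phi_T$. We always have $\Phi_T\ge\sqrt T$.

*Case 1.* Let $V=V(1,T)\le T$. A partition into $\lceil T/N\rceil$ intervals of length at most $N\le T$ gives $\Phi_T\le2T/\sqrt N+NV$. Take $N=\min\{T,\lceil(T/V)^{2/3}\rceil\}$, with $N=T$ if $V=0$.

*Case 2.* The upper bound follows from case 1. By the weighted inequality of arithmetic and geometric means, an interval of length $n\ge2$ costs at least $\sqrt n+n^2\varepsilon/2\ge n(\varepsilon/2)^{1/3}$. An interval of length one costs $1\ge(\varepsilon/2)^{1/3}$. Summing gives the lower bound.

*Case 3.* The static segments form a partition of cost $\sum_i\sqrt{T_i}$. An interval $J$ that meets several segments costs at least $|J|$, so cutting it at the changes does not increase its cost. Merging adjacent intervals within a segment does not increase the cost either. Hence $\Phi_T=\sum_i\sqrt{T_i}$.

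*Case 4.* The quantity $\Phi_T$ is nondecreasing in each rate, and $\varepsilon_t\ge T^{-\alpha}$ for $t\le T$. The lower bound thus follows from case 2. For the upper bound, apply the estimate of case 1 to each interval $[2^j,2^{j+1})\cap[T]$ and sum the geometric series. $\square$

## Appendix B: Proofs of Lemmas 1–4

### B.1 Proof of Lemma 1

Write $M=\|F\|$, $\Delta=\Delta_F$, $W=W_F$ and $x^*=x_F$. If $\|F'-F\|\le D$, the definition of $W$ gives

$$
\big|F'(x^*)-F'(x)-\Delta(x)\big|\le D|x-x^*|\le\tfrac12\Delta(x)+\tfrac12W(2D). \tag{9}
$$

It follows that $\max F'\le F'(x^*)+\frac12W(2D)$, and hence that $\Delta_{F'}\le\frac32\Delta+W(2D)$. It therefore suffices to bound $\Delta(x_u)$. Note that $16^L\le N\le8\cdot16^L$ and $4^{L-\ell}=\Lambda_\ell^{2d+2}$.

If $8dM>\Lambda_0$, then $\Delta\le2M\le(8dM)^{2d+3}4^{-L}$ everywhere. The sum over all queries is then at most $CM^{2d+3}\sqrt N$, which is covered by the functional $Z_N$ defined below. From now on, assume $8dM\le\Lambda_0$.

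For a completed level $\ell\le L$, let $\bar F_\ell$ be the average of the $F_u$ over its queries. Let $D_\ell$ be the largest value of $\|F_u-F\|$ up to its end. Call the level *sound* if:

- (S1) $8dM\le\Lambda_\ell$;
- (S2) $D_\ell\le1$ and $8W(2D_\ell)\le\eta_\ell$;
- (S3) $|\hat F_\ell-\bar F_\ell|\le\eta_\ell/8$ on $A_\ell$.

*Step 1: if levels $0,\dots,\ell$ are sound, then $x^*\in U_{\ell+1}$ and $\Delta\le4\eta_\ell$ on $U_{\ell+1}$.*

By induction, $x^*\in U_\ell$. Let $z\in\mathrm{rd}_\ell(x^*)$. For each $j<\ell$ we have $\mathrm{rd}_j(z)\subset\mathrm{rd}_j(x^*)\subset S_j$, so $z\in A_\ell$. The points $z$ and $x^*$ differ only in coordinates $i$ with $0<x_i^*<1$, and there $\partial_iF(x^*)=0$. Hence $\Delta(z)\le\frac12Mdh_\ell^2\le\eta_\ell/16$.

Apply (9) to $\bar F_\ell$ and use (S2) and (S3). For every $x\in A_\ell$,

$$
\tfrac12\Delta(x)-\tfrac3{16}\eta_\ell\ \le\ \bar F_\ell(x^*)-\hat F_\ell(x)\ \le\ \tfrac32\Delta(x)+\tfrac3{16}\eta_\ell . \tag{10}
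$$

Thus $\max_{A_\ell}\hat F_\ell-\hat F_\ell(z)\le\frac{15}{32}\eta_\ell$, so $z\in S_\ell$. This proves $x^*\in U_{\ell+1}$.

Every $x\in S_\ell$ has $\hat F_\ell(x)\ge\hat F_\ell(z)-\eta_\ell$, and (10) then gives $\Delta(x)\le3\eta_\ell$. A point $x\in U_{\ell+1}$ is a convex combination of the points of $\mathrm{rd}_\ell(x)\subset S_\ell$. Expand $F$ around $x$ at these points and average. The linear terms cancel, which gives $\Delta(x)\le3\eta_\ell+\frac12Mdh_\ell^2\le4\eta_\ell$.

*Step 2: the number of active points.*

We have $\eta_{\ell-1}\le6\eta_\ell$ and $2M\le\eta_0$. By Step 1, if $\ell\le L+1$ and all levels before $\ell$ are sound, then

$$
\Delta\le24\eta_\ell\quad\text{on }U_\ell . \tag{11}
$$

For $\ell\le L$, let $K_\ell(F)$ be the number of $x\in G_\ell$ such that $|\partial_iF(x)|\le25\Lambda_\ell h_\ell$ for every $i$ with $0<x_i<1$. If all earlier levels are sound, then $|A_\ell|\le K_\ell(F)$. For $\ell=0$ this is immediate. For $\ell\ge1$, condition (S1) at level $\ell-1$ gives $M\le\Lambda_\ell$. If $x\in A_\ell$ and $0<x_i<1$, both grid neighbors of $x$ in coordinate $i$ lie in $\mathbb X$. So

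$$
h_\ell|\partial_iF(x)|\le\Delta(x)+\tfrac12Mh_\ell^2\le25\Lambda_\ell h_\ell^2 .
$$

There are at most $Ch_\ell^{-j}$ grid points with exactly $j$ coordinates in $(0,1)$. Any $j$ components of $\nabla g(x)$ have a bounded joint density, because $\Sigma$ is nonsingular. Consequently,

$$
\mathbb EK_\ell(g)\le C\sum_{j=0}^dh_\ell^{-j}(\Lambda_\ell h_\ell)^j\le C\Lambda_\ell^d . \tag{12}
$$

*Step 3: the probability that (S3) fails.*

Condition on the history before level $\ell$. This fixes $A_\ell$ and the indices of the queries of the level, and so it determines whether the level is completed and satisfies (S2). Suppose it does.

The observations at a point $x\in A_\ell$ are independent across passes, and their average has mean $\bar F_\ell(x)$. Each is the sum of a variable in $[F(x)-1,F(x)+1]$ and independent Gaussian noise. By Hoeffding's lemma, each is sub-Gaussian with variance proxy $1+\sigma^2$. Since $16^\ell\eta_\ell^2=\Lambda_\ell^2$, condition (S3) fails with probability at most $2|A_\ell|e^{-c\Lambda_\ell^2}$.

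*Step 4: the regret.*

For query $u$, let $\ell\le L+1$ be the largest number such that levels $0,\dots,\ell-1$ were completed before $u$ and are sound. Then $x_u\in U_\ell$, so (11) applies. At least one of the following cases occurs, and we use the first that does.

1. *$\ell=L+1$, or (S1) fails at level $\ell$.* Since $\eta_\ell=\Lambda_\ell^{2d+3}4^{-L}$, we may take $\xi_u=C(1+M)^{2d+3}4^{-L}$.
2. *Query $u$ belongs to level $\ell$.* Take $\xi_u=24\eta_\ell$. There are at most $16^\ell K_\ell(F)$ such queries.
3. *Level $\ell$ was completed and violates (S2).* We have $D\ge D_\ell$. Either $D>1$, and then $\Delta(x_u)\le2MD^2$, or $\Delta(x_u)\le24\eta_\ell\le192\,W(2D)$. Take $\xi_u=0$.
4. *Level $\ell$ was completed and violates only (S3).* Take $\xi_u=24\eta_\ell$. By Steps 2 and 3, this happens with probability at most $2K_\ell(F)e^{-c\Lambda_\ell^2}$, and it affects at most $N$ queries.

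In every case $\Delta(x_u)\le\xi_u+C\omega_F(D)$. Summing over the cases gives $\sum_u\mathbb E\xi_u\le\sqrt N\,Z_N(F)$, with

$$
Z_N(F)=C\Big[(1+\|F\|)^{2d+3}+\sum_{\ell=0}^LK_\ell(F)\,\Lambda_\ell\big(4^{\ell-L}+4^{L-\ell}e^{-c\Lambda_\ell^2}\big)\Big].
$$

By (12) and $\Lambda_\ell^{d+1}=2^{L-\ell}$,

$$
\mathbb EZ_N(g)\le C+C\sum_{j\ge0}\Big(2^{-j}+8^j\exp\big(-c\,4^{j/(d+1)}\big)\Big)\le C .
$$

Multiplying $\xi_u$ and $Z_N$ by $\frac32$ gives the statement for $\Delta_{F'}$. $\square$

### B.2 Proof of Lemma 2

Put $\rho_{s,u}=\prod_{j=s+1}^u\sqrt{1-\varepsilon_j}$. Then $1-V(s,u)\le\rho_{s,u}^2\le e^{-V(s,u)}$.

*(a)* For $s\le u\le t$,

$$
f_u=\rho_{s,u}(f_s+X_u),\qquad X_u=\sum_{j=s+1}^u\frac{\sqrt{\varepsilon_j}}{\rho_{s,j}}\,g_j .
$$

Since $1-\rho_{s,u}\le V$, the stated bound on $D_{s,t}$ holds with $X=\max_u\|X_u\|$. The sequence $\|X_u\|$ is a submartingale. Its last term has the law of $(\rho_{s,t}^{-2}-1)^{1/2}\|g\|$, and $\rho_{s,t}^{-2}-1\le2V$. Doob's maximal inequality gives $\mathbb EX^6\le CV^3$. The lower moments follow from Jensen's inequality.

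*(b)* We first prove

$$
\mathbb EW_g(r)\le Cr^2\qquad(r\ge0). \tag{13}
$$

There is a constant $c_4>0$ with $\operatorname{Var}(g(x)-g(x'))\ge c_4^2|x-x'|^2$ on $\mathbb X$. Near the diagonal this follows from $\Sigma\succ0$. Elsewhere it follows from strict positive definiteness and compactness.

Let $g'$ be an independent copy of $g$ and put $\alpha=r/c_4$. Given $g$, let $x$ attain the maximum that defines $W_g(r)$. Comparing the values at $x_g$ and $x$ gives

$$
\max(g+\alpha g')\ge\max g+\alpha g'(x_g)+\big(\alpha(g'(x)-g'(x_g))-\Delta_g(x)\big)_+ .
$$

Given $g$, the second term has mean zero. The last term is at least $W_g(r)$ with probability at least $\mathbb P(\mathcal N(0,1)\ge1)$. Since $g+\alpha g'$ has the law of $\sqrt{1+\alpha^2}\,g$, taking expectations gives

$$
c\,\mathbb EW_g(r)\le\big(\sqrt{1+\alpha^2}-1\big)\,\mathbb E\max g\le Cr^2 .
$$

This is (13).

Now let $M=\|f_s\|$. Every $W_F$ is $\sqrt d$-Lipschitz, so part (a) gives

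$$
\omega_{f_s}(D_{s,t})\le W_{f_s}(2X)+2\sqrt d\,VM+2V^2M^3+2MX^2 .
$$

By the Cauchy–Schwarz inequality given $\mathcal F_s$, the last three terms contribute at most $CV\sqrt\pi$ on $A$.

The first term vanishes if $V=0$. Otherwise, let $E_0=\{X\le\sqrt V\}$ and $E_i=\{2^{i-1}\sqrt V<X\le2^i\sqrt V\}$ for $i\ge1$. These events are independent of $\mathcal F_s$, and $\mathbb P(E_i)\le C2^{-6i}$. Hence $\mathbb P(A\cap E_i\mid\mathcal F_s)\le C2^{-3i}\sqrt\pi$. By (13),

$$
\mathbb E[W_{f_s}(2X)\mathbf 1_A]\le C\sqrt\pi\sum_{i\ge0}2^{-3i}\,\mathbb EW_{f_s}\big(2^{i+1}\sqrt V\big)\le CV\sqrt\pi .\qquad\square
$$

### B.3 Proof of Lemma 3

Short blocks never reset, so assume $n\ge2^{12}$. The noise in each reference value is $\mathcal N(0,\sigma^2/m^2)$. With probability at least $1-34e^{-12.5}$, all 17 of these errors have magnitude at most $5\sigma/m$. Since $n^{-1/4}\le1/m$, each residual $e_i$ then differs from its own observation noise by at most $(1+5\sigma)/m$.

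On this event, a test can fire only if its noise vector $w\in\mathbb R^p$ satisfies

$$
\psi(w)>\tau:=5\sigma\sqrt{\big(1+\ln(m^2/q)\big)/p}.
$$

The mean and the root mean square are $p^{-1/2}$-Lipschitz functions of $w$. Their expectations are $0$ and at most $\sigma$, respectively. Gaussian concentration gives

$$
\mathbb P(\psi(w)>\tau)\le3e^{-p\tau^2/(2\sigma^2)}=3e^{-12.5}(q/m^2)^{12.5}.
$$

There are at most $8m^2/q$ windows of $q$ frames. The probability of a reset is therefore at most

$$
e^{-12.5}\Big(34+17\cdot24\sum_{j\ge0}2^{-11.5j}\Big)<\tfrac14 .\qquad\square
$$

### B.4 Proof of Lemma 4

*Reduction to one monitor.* Given $\mathcal F_s$, the monitors in question and their reference values are fixed. Their query times are deterministic. The process $\zeta_t=f_t-\rho_{s,t}f_s$ is independent of $\mathcal F_s$ and has covariance $\Gamma(t,t')k(x,x')$, where

$$
\Gamma(t,t')=\rho_{t,t'}(1-\rho_{s,t}^2)\ge0\qquad(t\le t').
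$$

Let $\mu\in(0,1]$ be the smallest eigenvalue of the kernel matrix of the sentinels. In law, we can write $\zeta$ at the sentinels as 16 independent scalar processes with covariance $\mu\Gamma$, plus an independent Gaussian remainder. Given this remainder, the 16 residual vectors of the window are independent and Gaussian. Each has covariance $\mu\Gamma+\sigma^2I$, with $\Gamma$ restricted to the query times of its sentinel. The residual vector of the anchor has the same form with $\mu=1$.

It thus suffices to prove, for such a vector $e\in\mathbb R^p$ with an arbitrary mean and for $\kappa=\kappa_{q,p}$, that

$$
\mathbb P(\psi(e)\le\kappa)\le C(\kappa/\sqrt v)^{1/2}. \tag{14}
$$

We may assume $\kappa\le\sqrt v\le1$. We will use $1-\rho_{s,t}^2\ge\frac12\min\{V(s,t),1\}$.

*Case 1: at least half of the query times satisfy $V(s,t)\le\frac12$.* For any two such times, $\Gamma(t,t')\ge v/3$. All other entries are nonnegative, so the average of $e$ has variance at least $\mu v/12$. Its density is at most $C/\sqrt v$. Hence $\mathbb P(\psi(e)\le\kappa)\le C\kappa/\sqrt v$, which implies (14).

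*Case 2: at least half of the query times satisfy $V(s,t)>\frac12$.* Then $\operatorname{tr}\Gamma\ge p/8$. For $\lambda>0$ and any mean of $e$,

$$
\mathbb E\exp(-\lambda|e|^2)\le\det\big(I+2\lambda(\sigma^2I+\mu\Gamma)\big)^{-1/2}
\le(1+2\lambda\sigma^2)^{-p/2}\Big(1+\frac{2\lambda\mu\operatorname{tr}\Gamma}{1+2\lambda\sigma^2}\Big)^{-1/2}.
$$

The second inequality uses $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$.

Take $\lambda=1/(p\kappa)$. Since $\kappa\ge5\sigma/\sqrt p$, we have $p\lambda^2\le1/(25\sigma^2)$, and in particular $\lambda\le1/(5\sigma)$. The last factor above is then at most $C\sqrt\kappa$. Markov's inequality and $\ln(1+y)\ge y-y^2/2$ give

$$
\mathbb P\big(|e|^2\le p(\sigma+\kappa)^2\big)\le C\sqrt\kappa\,\exp\big(\lambda p(2\sigma\kappa+\kappa^2)+p\lambda^2\sigma^4\big)\le C\sqrt\kappa .
$$

The event on the left contains $\{\psi(e)\le\kappa\}$, and $v\le1$. This proves (14). $\square$
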